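# Sharp concentration of the VC entropy at the scale of the VC dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the best bound on the Laplace transform of the centered VC entropy of independent random points in terms of their expected empirical VC dimension. Neither the sample size nor the mean of the entropy enters. In particular, the annealed entropy exceeds the expected entropy by at most $\log_2\log_2 e=0.528\ldots$ bits per dimension, and this constant is optimal. For classes of bounded dimension we show that the shatter coefficient is hypercontractive, and we determine the exact worst-case exponents of both tails of the entropy.

## 1 Introduction

Consider a class of sets and $n$ independent random points. Let $T$ be the number of subsets of the sample cut out by the class, $H=\log_2T$ the VC entropy, and $D$ the size of the largest shattered subset of the sample. Three kinds of information about these variables are available:

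(1) Sauer's lemma [20], which gives $D\le H\le D\log_2(en/D)$; see Hanneke, Meng, Moran, and Shaeiri [11] for its sharp form over larger alphabets;

(2) the concentration inequality of Boucheron, Lugosi, and Massart [4], which applies to both $D$ and $H$; see also [6] and Fan [9];

(3) the bound of Haussler, Littlestone, and Warmuth [13] on the density of one-inclusion graphs, extended to larger alphabets by Pabbaraju [18].

With $\phi(\lambda)=e^\lambda-\lambda-1$, it is shown in [4] that

$$\log\mathbb E e^{\lambda(H-\mathbb EH)}\le\phi(\lambda)\,\mathbb EH\quad(\lambda\in\mathbb R),\qquad\text{and hence}\qquad \log_2\mathbb ET\le\frac{\mathbb EH}{\log2}.\tag{1}$$

The example that makes these bounds tight has $H=D$. For most classes of interest, however, $H$ grows like $\log n$ while $D$ stays bounded. Then (1) leaves room for a power of $n$ between the mean of $T$ and its typical value. So we ask: *exactly how much can the entropy fluctuate, given the dimension?*

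Known tools give a first indication. By [13], the decreases of $H$ caused by deleting single points sum to at most $2D$. The Efron–Stein inequality then yields $\operatorname{Var}H\le2\mathbb ED$, and for bounded $D$ the results of [5], [16] yield Bernstein-type tails. These bounds give neither the correct gap between the annealed and expected entropies nor the correct shape of the tails.

In Section 2 we answer the question for every exponential moment and every finite alphabet. One special case reads

$$2^{\mathbb EH}\le\mathbb ET\le(\log_2e)^{\mathbb ED}\,2^{\mathbb EH}.\tag{2}$$

In Section 3 we prove a hypercontractive inequality for the random deletion of sample points. It shows that, in dimension $d$, the moments of $T$ are comparable like those of a polynomial of degree $d$, and that $H$ has doubly exponential tails. Section 4 establishes optimality and identifies the tail exponents. Section 5 returns to the three examples of [4].

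## 2 A concentration inequality in terms of the dimension

Fix an integer $b\ge2$, and put $w=b-1$, $\mathcal Y=\{0,\ldots,w\}$, and $[n]=\{1,\ldots,n\}$. We work with the combinatorial entropies of [4] over the alphabet $\mathcal Y$.

**Definition 1** *Suppose that a nonempty set $\mathrm{Tr}(x)\subset\mathcal Y^n$ is attached to each $x\in\mathcal X^n$, and that for every $S\subset[n]$ its projection $\mathrm{Tr}_S(x)$ onto the coordinates in $S$ depends only on $(x_i)_{i\in S}$. Call $S$* shattered *if $\mathrm{Tr}_S(x)$ contains a nonempty set $C$ such that, for every $y\in C$ and $i\in S$, some element of $C$ differs from $y$ in coordinate $i$ alone. Let $T_S(x)=|\mathrm{Tr}_S(x)|$, and let $D_S(x)$ be the largest size of a shattered subset of $S$. Write $T=T_{[n]}$, $D=D_{[n]}$, and $H=\log_bT$.*

The basic example is $\mathrm{Tr}(x)=\{(f(x_1),\ldots,f(x_n)):f\in\mathcal F\}$ for a class $\mathcal F$ of $\mathcal Y$-valued functions. If $b=2$, then $S$ is shattered exactly when $\mathrm{Tr}_S(x)=\{0,1\}^S$, so $D$ is the empirical VC dimension. In general it is the dimension of Daniely and Shalev-Shwartz [7].

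All these functions are assumed measurable. Unless stated otherwise, they are evaluated at $X=(X_1,\ldots,X_n)$, whose components are independent with arbitrary laws. For real $q\ne0$ and $u\ge0$ put

$$\|T\|_q=(\mathbb ET^q)^{1/q},\qquad A_q(u)=\frac{(1+u)^q-1}{q},$$

and let $\|T\|_0=\exp\mathbb E\log T$ and $A_0(u)=\log(1+u)$. For $u>0$, $A_q(u)$ is strictly increasing in both $q$ and $u$. Hence for $p<q$ there is a unique $s=s(p,q)\in(0,1)$ with

$$A_q(sw)=A_p(w).\tag{3}$$

**Theorem 1** *If $q>0$ and $s(0,q)\le s\le1$, then*

$$\log\|T\|_q\le A_q(sw)\,\mathbb EH+\max\Big\{\log\frac1s,\ A_q(w)-A_q(sw)\Big\}\,\mathbb ED.\tag{4}$$

*If $q<0$ and $s(q,0)\le s\le1$, then*

$$\log\|T\|_q\ge\frac{A_q(w)}{\log(1+sw)}\Big(\mathbb E\log T-\mathbb ED\,\log\frac1s\Big).\tag{5}$$

The proof is in the Appendix. At $s=1$ the dimension drops out and we recover (1). At the other end of the range, the mean of the entropy only serves to center it. To state this case, define $g(0)=0$ and

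$$g(\lambda)=|\lambda|\log_b\frac{b-1}{b^{y(\lambda)}-1},\qquad y(\lambda)=\begin{cases}\log(1+\lambda)/\lambda,&\lambda>0,\\ (e^\lambda-1)/\lambda,&\lambda<0.\end{cases}\tag{6}$$

If $\lambda=q\log b$ and $s$ is the smallest value allowed in Theorem 1, then $1+sw=b^{y(\lambda)}$, so $g(\lambda)=|q|\log(1/s)$. Multiplying (4) and (5) by $q$ gives the following.

**Corollary 1** *For every real $\lambda$,*

$$\log\mathbb Ee^{\lambda(H-\mathbb EH)}\le\max\{g(\lambda),\phi(\lambda)\}\,\mathbb ED.\tag{7}$$

*For $\lambda<0$ the term $\phi(\lambda)$ may be omitted.*

**Remarks.** 1. We show in Section 4 that the coefficient of $\mathbb ED$ in (4), (5), and (7) is optimal for every value of the parameters. The two terms of the maximum come from two different extremal classes, the Hamming ball and the full cube.

2. For $b=2$ and $q=1$, inequality (4) becomes

$$\mathbb ET\le s^{-\mathbb ED}e^{s\,\mathbb EH},\qquad\log2\le s\le1.$$

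This is the familiar form $T\le s^{-D}e^{sn}$ of Sauer's bound, with the expected entropy in place of the sample size. The choice $s=\log2$, together with Jensen's inequality, gives (2).

3. Simpler bounds follow from

$$g(\lambda)\le\kappa|\lambda|\min\{|\lambda|/2,\ \log(1+|\lambda|)\},\qquad\kappa=\frac b{b-1}\le2.\tag{8}$$

To check (8), note that $\log_b(w/(b^y-1))$ vanishes at $y=1$ and has derivative $-1/(1-b^{-y})\ge-\kappa/y$ on $(0,1]$. Thus $g(\lambda)\le\kappa|\lambda|\log(1/y(\lambda))$. For $\lambda>0$ we have $y(\lambda)\ge1/(1+\lambda/2)$. For $\lambda<0$ we have both $y(\lambda)\ge e^{\lambda/2}$ and $y(\lambda)\ge1/(1+|\lambda|)$.

The coefficient in (7) is therefore at most $\kappa\phi(\lambda)$ for $\lambda>0$, and at most $\kappa\lambda^2/2$ for $\lambda<0$. With $v=\kappa\mathbb ED$, Chernoff's method gives, for $t>0$,

$$\mathbb P[H\ge\mathbb EH+t]\le\exp\Big[-\frac{t^2}{2v+2t/3}\Big],\qquad\mathbb P[H\le\mathbb EH-t]\le\exp\Big[-\frac{t^2}{2v}\Big].\tag{9}$$

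These are the tail bounds of [4] with $\kappa\mathbb ED$ in place of $\mathbb EH$.

## 3 Hypercontractivity

We now compare two arbitrary moments of $T$. The main step is an inequality that needs bounded increments but no self-bounding condition. In Lemma 1 and Theorem 2, $w$ may be any positive real number, with $s(p,q)$ still defined by (3).

**Lemma 1** *Let $p<q$, $0<s\le1$, and $\gamma\ge1$. If $A_q(sw)=\gamma A_p(w)$, then $A_q(su)\le\gamma A_p(u)$ for all $u\in[0,w]$.*

**Proof.** The derivative of $A_q(su)-\gamma A_p(u)$ has the sign of

$$k(u)=\log(s/\gamma)+(q-1)\log(1+su)-(p-1)\log(1+u).$$

In turn, $k'(u)$ has the sign of $(q-1)s(1+u)-(p-1)(1+su)$, which is increasing in $u$. So $k$ first decreases and then increases, where either phase may be absent. Since $k(0)\le0$, the same is true of $A_q(su)-\gamma A_p(u)$. This function vanishes at $0$ and at $w$, so it is nonpositive in between. $\square$

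**Theorem 2** *Let $f_S$, $S\subset[n]$, be positive measurable functions such that $f_S$ depends only on $(x_i)_{i\in S}$ and*

$$f_S\le f_{S\cup\{i\}}\le(1+w)f_S\qquad\text{for all }S\text{ and }i.$$

*Put $R_sf=\sum_Ss^{|S|}(1-s)^{n-|S|}f_S$. Then, for all real $p<q$ and $s=s(p,q)$,*

$$\|R_sf\|_q\le\|f_{[n]}\|_p.$$

**Proof.** For $n=1$, write $f_{\{1\}}=f_\emptyset(1+U)$ with $U\in[0,w]$, so that $R_sf=f_\emptyset(1+sU)$. By Lemma 1, $a=\mathbb EA_q(sU)$ is at most $a'=\mathbb EA_p(U)$. Since $1+pa'>0$,

$$\log\|1+sU\|_q=\int_0^a\frac{dt}{1+qt}\le\int_0^{a'}\frac{dt}{1+pt}=\log\|1+U\|_p.$$

For the induction step, let $F_0$ and $F_1$ be the averages of $f_S$ and $f_{S\cup\{n\}}$ over $S\subset[n-1]$ with weights $s^{|S|}(1-s)^{n-1-|S|}$. Then $R_sf=(1-s)F_0+sF_1$, the function $F_0$ does not depend on $x_n$, and $F_0\le F_1\le(1+w)F_0$. Write $x'=(x_1,\ldots,x_{n-1})$ and indicate the variable of integration by a subscript. We get

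$$\|R_sf\|_q\le\big\|\,\|F_1\|_{p,x_n}\big\|_{q,x'}\le\big\|\,\|F_1\|_{q,x'}\big\|_{p,x_n}\le\|f_{[n]}\|_p.$$

The first step is the case $n=1$, and the last is the induction hypothesis for fixed $x_n$. The middle step is Minkowski's inequality for $F_1^p$ with exponent $q/p$. Indeed, on positive functions $\|\cdot\|_{q/p}$ is convex if $p>0$ and concave if $p<0$, and in the latter case the power $1/p$ reverses the inequality. The case $p=0$ follows by continuity, since all functions are bounded away from $0$ and $\infty$. $\square$

**Remark.** The induction is the classical one for hypercontractivity; see Bonami [2] and, for exponents below one, Borell [3]. Nourdin, Peccati, and Yang [17] use monotonicity to recover hypercontractivity for a different operator, the Ornstein–Uhlenbeck semigroup on Poisson space.

The dimension enters through the next lemma. For $b=2$ it is the down-compression of Alon [1] and Frankl [10]. The triangular system used for part (d) comes from [11]. The support of $y\in\mathcal Y^n$ is $\operatorname{supp}y=\{i:y_i\ne0\}$.

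**Lemma 2** *For every $x$ there is a set $\Delta\subset\mathcal Y^n$ such that*

(a) *$|\Delta|=T(x)$;*

(b) *for each $S$, at most $T_S(x)$ elements of $\Delta$ have their support in $S$;*

(c) *$\Delta$ is closed under replacing a coordinate by $0$;*

(d) *the support of every element of $\Delta$ is shattered.*

**Proof.** For $y\in\mathcal Y^n$, let $e_y:\mathrm{Tr}(x)\to\mathbb R$ be the indicator of agreeing with $y$ on $\operatorname{supp}y$. The $e_y$ with $\operatorname{supp}y\subset S$ span the functions of the coordinates in $S$, a space of dimension $T_S(x)$. Order $\mathcal Y^n$ by the size of the support, breaking ties lexicographically. Let $\Delta$ consist of those $y$ for which $e_y$ is not in the span of its predecessors. Then $(e_y)_{y\in\Delta}$ is a basis, which gives (a) and (b).

For (c), suppose that $y\notin\Delta$ and $y_i=0$. Fix $j\ne0$, and let a prime denote setting coordinate $i$ to $j$. Write $e_y$ as a combination of functions $e_z$ with $z$ preceding $y$, and multiply by the indicator that coordinate $i$ equals $j$. Then $e_y$ becomes $e_{y'}$. If $z_i=0$, then $e_z$ becomes $e_{z'}$, and $z'$ precedes $y'$. Otherwise $e_z$ becomes $e_z$ or $0$, and $z$ precedes $y'$. Hence $y'\notin\Delta$.

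For (d), suppose that $S=\operatorname{supp}y$ is not shattered. By removing one vector at a time, we can list $\mathrm{Tr}_S(x)$ as $z^1,z^2,\ldots$ and choose $i_1,i_2,\ldots\in S$ so that no $z^l$ with $l>k$ agrees with $z^k$ on $S\setminus\{i_k\}$. The indicators of agreeing with $z^k$ on $S\setminus\{i_k\}$ form a triangular system, so they span all functions of the coordinates in $S$. Thus $e_y$ is a combination of functions $e_z$ with smaller support, and $y\notin\Delta$. $\square$

**Theorem 3** *If $D\le d$ almost surely, then for all real $p<q$,*

$$\|T\|_q\le s(p,q)^{-d}\,\|T\|_p.\tag{10}$$

**Proof.** By Lemma 2, for $0<s\le1$,

$$R_sT\ge\sum_{y\in\Delta}s^{|\operatorname{supp}y|}\ge s^DT.\tag{11}$$

Since $T_S\le T_{S\cup\{i\}}\le bT_S$, Theorem 2 applies to $f_S=T_S$ and completes the proof. $\square$

**Remarks.** 1. For a class of sets of VC dimension $d$, and any independent points, we obtain for instance

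$$\mathbb E[T^2]\le\Big(1+\frac{\sqrt3}2\Big)^d(\mathbb ET)^2,\qquad\mathbb E[T]\;\mathbb E[1/T]\le2^d.$$

2. Taking $p=0$ or $q=0$ in (10) removes the Poisson term from (7):

$$\log\mathbb Ee^{\lambda(H-\mathbb EH)}\le d\,g(\lambda),\qquad\lambda\in\mathbb R.\tag{12}$$

For $\tau\ge\kappa$, use (8) with $|\lambda|=e^{\tau/\kappa-1}-1$ to get the doubly exponential bound

$$\mathbb P\big[|H-\mathbb EH|\ge\tau d\big]\le2\exp\big[-\kappa d\,(e^{\tau/\kappa-1}-1)\big].$$

3. For $b=2$, random restriction estimates like (11) are known consequences of [13]; compare Haussler [12]. Theorem 2 is what turns them into moment inequalities.

## 4 Optimality and tail exponents

All our lower bounds come from one family of examples. Let the $X_i$ be i.i.d., equal to $0$ with probability $1-\mu/n$ and uniform on $(0,1]$ otherwise. Let $\mathcal F_d$ consist of the $\mathcal Y$-valued functions that vanish at $0$ and are nonzero at no more than $d$ points. If $K$ is the number of nonzero sample points, then almost surely

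$$T=V(K),\qquad V(k)=\sum_{j\le d}\binom kjw^j,\qquad D=\min(K,d).$$

For the last identity, observe that in a set $C$ as in Definition 1, a vector of largest support has no zero coordinate.

Letting $n\to\infty$, we may take $K$ to be Poisson with mean $\mu$. All the expectations below converge, because $1\le T\le b^K$ and $\mathbb P[K=k]\le\mu^k/k!$. When $d=\infty$ we get the full cube, for which $H=D=K$.

**Theorem 4** *The coefficient of $\mathbb ED$ in (4), (5), or (7) cannot be improved for any admissible parameters. If $q\ge0$, the base $1/s(p,q)$ in (10) cannot be decreased. This holds even for classes of functions and i.i.d. samples.*

**Proof.** For the full cube, $\log\|T\|_q=\mu A_q(w)$ and $\mathbb EH=\mathbb ED=\mu$. This accounts for the second term of the maximum in (4), and for the case $s=1$ of (5).

Now fix $q\ge0$ and $s\in(0,1)$, and put

$$u=sw,\qquad k=\lceil d(1+u)/u\rceil,\qquad\mu=k(1+u)^{-q}.\tag{13}$$

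Let $d\to\infty$. If $B$ is binomial with parameters $k$ and $u/(1+u)$, its mean is within one of $d$. Stirling's formula gives

$$V(k)\ge\binom kdw^d=s^{-d}(1+u)^k\,\mathbb P[B=d]=s^{-d}(1+u)^ke^{-o(d)},\tag{14}$$

and also

$$\mathbb P[K=k]\,(1+u)^{qk}=e^{q\mu A_q(u)}\,\frac{e^{-k}k^k}{k!}=e^{q\mu A_q(u)-o(d)}.\tag{15}$$

We claim that, for every real $p$,

$$\log\|T\|_q\ge\mu A_q(sw)+d\log\frac1s-o(d),\qquad\log\|T\|_p\le\mu A_p(w).\tag{16}$$

The second inequality follows from $T\le b^K$. For $q>0$, the first follows from (14) and (15) by keeping only the term $K=k$ in $\mathbb ET^q$. For $q=0$, it follows from (14), because $|\log V(K)-\log V(k)|\le|K-k|\log b$ and $\mathbb E|K-k|\le\sqrt k$. Consequently,

$$\log\|T\|_q-\frac{A_q(sw)}{A_p(w)}\log\|T\|_p\ge d\log\frac1s-o(d),$$

while $D\le d$. Taking $p=0<q$ accounts for the first term of the maximum in (4). Taking $p<q=0$ settles (5), and hence (7). Taking $s=s(p,q)$ settles (10). $\square$

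The same examples determine the tails. For $\tau>0$, let $\pi_d^\pm(\tau)$ be the supremum of $\mathbb P[\pm(H-\mathbb EH)\ge\tau d]$ over all $n$, all independent $X_i$, and all entropies over $\mathcal Y$ with $D\le d$. Put

$$I_\pm(\tau)=\sup_{\lambda>0}\,[\lambda\tau-g(\pm\lambda)].$$

Since $g(\lambda)\sim|\lambda|\log_b|\lambda|$ as $|\lambda|\to\infty$, these convex functions are finite, hence continuous, and $I_\pm(\tau)=b^{(1+o(1))\tau}$ as $\tau\to\infty$.

**Theorem 5** *For every $\tau>0$ and $d\ge1$, we have $\pi_d^\pm(\tau)\le e^{-dI_\pm(\tau)}$. Moreover,*

$$\lim_{d\to\infty}\frac1d\log\pi_d^\pm(\tau)=-I_\pm(\tau).$$

**Proof.** The upper bound follows from (12) and Markov's inequality.

For the right tail, fix $q>0$ and use (13) with $s=s(0,q)$, so that $A_q(u)=\log b$. Define

$$\delta=\lim_{d\to\infty}\frac{k\log(1+u)-\mu\log b}d=\frac{1+u}u\Big(\log(1+u)-\frac{\log b}{(1+u)^q}\Big),\qquad\tau'=\frac{\log(1/s)+\delta}{\log b}.$$

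By (15), the event $\{K=k\}$ has probability $e^{-q\delta d-o(d)}$. In particular $\delta\ge0$. On this event $H-\mathbb EH\ge\tau'd-o(d)$, by (14) and $\mathbb EH\le\mu$. With $\lambda=q\log b$,

$$q\delta=\lambda\tau'-g(\lambda)\le I_+(\tau').$$

The number $\tau'$ is continuous in $q$, tends to $0$ as $q\to0$, and tends to $\infty$ as $q\to\infty$. Hence $\liminf d^{-1}\log\pi_d^+(\tau)\ge-I_+(\tau')$ for every $\tau'>\tau$. Now let $\tau'$ decrease to $\tau$.

For the left tail, fix $p<0$ and use (13) with $q=0$ and $s=s(p,0)$. This time put

$$\delta=\frac{1+u}u\big(A_p(w)-b^p\log b\big),$$

and define $\tau'$ from $\delta$ as before. By Stirling's formula, $\{K=\lfloor\mu b^p\rfloor\}$ has probability $e^{-|p|\delta d-o(d)}$. On this event $\mathbb EH-H\ge\tau'd-o(d)$, by (16) and $H\le K$. With $\lambda=|p|\log b$ we have $|p|\delta=\lambda\tau'-g(-\lambda)\le I_-(\tau')$. Again $\tau'$ runs continuously from $0$ to $\infty$ as $|p|$ does, and we conclude in the same way. $\square$

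## 5 Applications

In this section $b=2$. We illustrate the general inequalities on the examples of [4], without claiming optimality within each example.

1. VC ENTROPIES. Let $X_1,X_2,\ldots$ be i.i.d., and let $T_n$ be the shatter coefficient of a class of sets on the first $n$ points. If $M$ is independent of the sample and binomial with parameters $n$ and $\log2$, Theorem 2 with $(p,q)=(0,1)$ gives

$$\log\mathbb ET_M\le\mathbb E\log T_n.$$

So for any class, of finite dimension or not, the expected entropy dominates the annealed entropy of a sample about $0.693$ times as large. In finite dimension, a single sample path follows the annealed growth function very closely.

**Corollary 2** *If the class has VC dimension $d$, there is a constant $C$, depending only on $d$, such that almost surely, for all large $n$,*

$$C^{-1}(\log\log n)^{-d}\le\frac{T_n}{\mathbb ET_n}\le C(\log\log n)^d.$$

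**Proof.** For $q>1$, both $s(1,q)=(1+q)^{1/q}-1$ and $s(-q,1)=(1-2^{-q})/q$ are at least $1/(2q)$. By Theorem 3 and Markov's inequality, $T_n/\mathbb ET_n$ and its reciprocal are both at most $e(2q)^d$, except with probability at most $2e^{-q}$. Take $n=2^j$ and $q=2\log j$, and apply the Borel–Cantelli lemma. This proves the claim along the powers of two.

Next, (11) with $s=1/4$ gives $4^{-d}\mathbb ET_{2n}\le\mathbb ET_n+\mathbb P[B>n]\,\mathbb ET_{2n}$, where $B$ is binomial with parameters $2n$ and $1/4$. Thus $\mathbb ET_{2n}\le2\cdot4^d\,\mathbb ET_n$ for large $n$. The remaining values of $n$ follow because $T_n$ is nondecreasing. $\square$

2. INCREASING SUBSEQUENCES. Let $N$ be the number of increasing subsequences of $n$ independent uniform variables, counting the empty one. Let $f_S$ count those with indices in $S$. Then

$$\mathbb ER_sf=\sum_k\binom nk\frac{s^k}{k!}=e^{(2+o(1))\sqrt{sn}}.$$

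Theorem 2 yields $\mathbb E\log N\ge(2\sqrt{\log2}-o(1))\sqrt n$, where $2\sqrt{\log2}=1.665\ldots$. By comparison, (1) gives the constant $2\log2=1.386\ldots$, which is also the lower bound of Lifschitz and Pittel [14]. Jensen's inequality gives the upper bound $2$.

3. INDEPENDENT SETS IN RANDOM GRAPHS. Let $G$ have independent edges with arbitrary probabilities, and let $X_i$ record the edges from vertex $i$ to earlier vertices. If $\mathrm{Tr}$ consists of the indicators of the independent sets, then $D$ is the independence number $\alpha(G)$. So the binary logarithm of the number of independent sets satisfies (9) with $v=2\mathbb E\alpha(G)$.

More generally, let $Z(w)=\sum_Iw^{|I|}$, the sum being over independent sets, and let $f_S$ be the same sum restricted to $I\subset S$. Theorem 2 applies for every $w>0$, and $R_sf=Z(sw)$. Therefore

$$\log\mathbb EZ\big(\log(1+w)\big)\le\mathbb E\log Z(w)\le\log\mathbb EZ(w).$$

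Thus first moment computations alone bound the free energy from both sides.

## Appendix: Proof of Theorem 1

We first prove a version of the theorem for a fixed sample and a random set of coordinates with an arbitrary law. A coupling then transfers it to independent samples. Put

$$J_+(\theta)=\theta-1-\log\theta,\qquad J_-(\theta)=\theta\log\theta-\theta+1,$$

with $J_+(0)=\infty$ and $J_-(0)=1$. Both functions are convex and nonnegative.

Let $q$ and $s$ be as in Theorem 1. For $q>0$, let $\gamma=A_q(sw)/\log b\ge1$, and let $\beta$ be the maximum in (4). For $q<0$, let $\gamma=A_q(w)/\log(1+sw)\le1$.

**Lemma 3** *Fix $x$. Let $S$ be any random subset of $[n]$, let $\varepsilon_i$ be the indicator of $i\in S$, and put $\theta_i=\mathbb P[\varepsilon_i=1\mid\varepsilon_1,\ldots,\varepsilon_{i-1}]$. If $q>0$, then*

$$\log T(x)\le\gamma\,\mathbb E\log T_S(x)+\beta\,\mathbb ED_S(x)+\frac1q\sum_i\mathbb EJ_+(\theta_i).\tag{17}$$

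*If $q<0$, then*

$$\gamma\Big(\log T(x)-D(x)\log\frac1s\Big)\le\mathbb E\log T_S(x)+\frac1{|q|}\sum_i\mathbb EJ_-(\theta_i).\tag{18}$$

**Proof.** We omit $x$ from the notation. Write $\mathrm{Ent}$ for Shannon entropy in natural units and $\eta(a)=-a\log a-(1-a)\log(1-a)$.

Let $Y$ be uniform on the set $\Delta$ of Lemma 2. Put $a_i=\mathbb P[Y_i\ne0\mid Y_1,\ldots,Y_{i-1}]$. Let $\nu_i$ be the law of $Y_i$ given $Y_1,\ldots,Y_{i-1}$ and $Y_i\ne0$; if $a_i=0$, take any law on $\{1,\ldots,w\}$. Write the entropy of $\nu_i$ as $\log w_i$, where $1\le w_i\le w$. By the chain rule,

$$\log T=\mathrm{Ent}(Y)=\sum_i\mathbb E[\eta(a_i)+a_i\log w_i].\tag{19}$$

We generate $S$ and $Y$ together, one coordinate at a time. Given the $\sigma$-field $\mathcal G_{i-1}$ of the earlier steps, draw a uniform $U_i\in[0,1]$ and, independently, $V_i$ with law $\nu_i$. Set

$$c_i=\min\Big\{a_i,\frac{\theta_iw_i}{1+w_i}\Big\},\qquad\varepsilon_i=1_{\{U_i<\theta_i\}},\qquad Y_i=V_i1_{\{U_i<a_i\}},\qquad Y_i'=V_i1_{\{U_i<c_i\}}.$$

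Then $S$ and $Y$ have the prescribed laws. By Lemma 2 (c) and (d), both $\operatorname{supp}Y$ and $S\cap\operatorname{supp}Y$ are shattered. Hence

$$\sum_i\mathbb Ea_i\le D,\qquad\sum_i\mathbb E\min(a_i,\theta_i)\le\mathbb ED_S.\tag{20}$$

Define $u_i\in[0,w_i]$ by $u_i/(1+u_i)=c_i/\theta_i$, with $u_i=w_i$ if $\theta_i=0$. If $u_i<w_i$, then $c_i=a_i$. We may therefore put

$$m_i=a_i\log(w_i/u_i)=c_i\log(w_i/u_i)\ge0.$$

The value $u_i=0$ occurs only when $a_i=0$, and then we set $m_i=0$.

The vector $Y'$ lies in $\Delta$ and has its support in $S$. By Lemma 2 (b),

$$\mathbb E\log T_S\ge\mathrm{Ent}(Y'\mid S)\ge\sum_i\mathrm{Ent}\big(Y_i'\mid\mathcal G_{i-1},\varepsilon_i,U_{i+1},\ldots,U_n\big).$$

The second step holds because the conditioning in the $i$-th term determines $S$ and $Y_1',\ldots,Y_{i-1}'$. Under this conditioning, $Y_i'=0$ if $\varepsilon_i=0$. If $\varepsilon_i=1$, then $Y_i'$ is nonzero with probability $c_i/\theta_i$, and in that case has law $\nu_i$. So the $i$-th term equals $\mathbb E[\theta_i\eta(c_i/\theta_i)+c_i\log w_i]$. Since $\theta_i\eta(c_i/\theta_i)=\theta_i\log(1+u_i)-c_i\log u_i$, we get

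$$\mathbb E\log T_S\ge\sum_i\mathbb E[\theta_i\log(1+u_i)+m_i].\tag{21}$$

In the other direction, $\eta(a)+a\log z\le\log(1+z)$ for all $z>0$. Apply this in (19) with $z=\sigma_iu_i$; the terms with $u_i=0$ vanish. For any random $\sigma_i\in(0,1]$ we obtain

$$\log T\le\sum_i\mathbb E\Big[\log(1+\sigma_iu_i)+a_i\log\frac1{\sigma_i}+m_i\Big].\tag{22}$$

It remains to compare (21) and (22) term by term.

Suppose that $q>0$. We may assume that all $\theta_i$ are positive. The inequality $\log z\le z-1$ at $z=\theta_i(1+\sigma_iu_i)^q$ gives

$$\log(1+\sigma_iu_i)\le\theta_iA_q(\sigma_iu_i)+J_+(\theta_i)/q.$$

Choose $\sigma_i=s$ if $a_i\le\theta_i$, and $\sigma_i=1$ otherwise. In both cases,

$$\theta_iA_q(\sigma_iu_i)+a_i\log\frac1{\sigma_i}\le\gamma\,\theta_i\log(1+u_i)+\beta\min(a_i,\theta_i).$$

In the first case this follows from Lemma 1 with $p=0$ and from $\log(1/s)\le\beta$. In the second, $A_q(u)-\gamma\log(1+u)$ is a convex function of $\log(1+u)$. Its values at $u=0$ and $u=w$ are $0$ and $A_q(w)-A_q(sw)$, so it is at most $\beta$ on $[0,w]$. Insert the last two displays into (22) and use $m_i\le\gamma m_i$. Then (20) and (21) give (17).

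Suppose that $q<0$, and take all $\sigma_i=s$. We have

$$\gamma\log(1+su_i)\le A_q(u_i)\le\theta_i\log(1+u_i)+J_-(\theta_i)/|q|.$$

The first step is Lemma 1 with exponents $q<0$ and constant $1/\gamma$. The second is $\log z\le z-1$ at $z=(1+u_i)^q/\theta_i$, extended to $\theta_i=0$ by continuity. Multiply (22) by $\gamma$ and use $\gamma m_i\le m_i$. Then (20) and (21) give (18). $\square$

The coupling in the next lemma is Marton's [15]. Refined costs of a similar kind appear in the work of Dembo [8] and Samson [19].

**Lemma 4** *Let $P=P_1\otimes\cdots\otimes P_n$. Let $Q$ be a probability measure whose density $\rho$ with respect to $P$ is bounded away from $0$ and $\infty$, and put $\mathcal K=\int\log\rho\,dQ$. There exist $X$ with law $P$, $X'$ with law $Q$, and a random set $S$ with indicators $\varepsilon_i$, such that $X_i=X_i'$ for all $i\in S$ and*

$$\sum_i\mathbb EJ_-(\theta_i)+\sum_i\mathbb EJ_+(\theta_i')\le\mathcal K,$$

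*where $\theta_i=\mathbb P[\varepsilon_i=1\mid X,\varepsilon_1,\ldots,\varepsilon_{i-1}]$ and $\theta_i'=\mathbb P[\varepsilon_i=1\mid X',\varepsilon_1,\ldots,\varepsilon_{i-1}]$.*

**Proof.** Let $\mathcal H_{i-1}$ be the $\sigma$-field of the first $i-1$ steps. Let $\rho_i$ be the $P_i$-density of the $i$-th coordinate under $Q$, given that the earlier ones are $X_1',\ldots,X_{i-1}'$. With probability $\int\min(1,\rho_i)\,dP_i$, set $\varepsilon_i=1$ and draw $X_i=X_i'$ with $P_i$-density proportional to $\min(1,\rho_i)$. Otherwise set $\varepsilon_i=0$ and draw $X_i$ and $X_i'$ independently, with densities proportional to $(1-\rho_i)_+$ and $(\rho_i-1)_+$.

Given $\mathcal H_{i-1}$, the variable $X_i$ has law $P_i$ and $X_i'$ has density $\rho_i$. So $X$ and $X'$ have the required laws. Moreover, $(X_j)_{j>i}$ is independent of $\mathcal H_i$, while $(X_j')_{j>i}$ depends on $\mathcal H_i$ only through $X_1',\ldots,X_i'$. It follows that

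$$\mathbb P[\varepsilon_i=1\mid X,\mathcal H_{i-1}]=\min\{1,\rho_i(X_i)\},\qquad\mathbb P[\varepsilon_i=1\mid X',\mathcal H_{i-1}]=\min\{1,1/\rho_i(X_i')\}.$$

The variables $\theta_i$ and $\theta_i'$ are conditional expectations of these two quantities. By Jensen's inequality,

$$\mathbb EJ_-(\theta_i)+\mathbb EJ_+(\theta_i')\le\mathbb E\int\big[J_-(\min\{1,\rho_i\})+\rho_iJ_+(\min\{1,1/\rho_i\})\big]\,dP_i.$$

The integrand equals $\rho_i\log\rho_i-\rho_i+1$. By the chain rule for relative entropy, the right-hand sides sum to $\mathcal K$. $\square$

**Proof of Theorem 1.** Apply Lemma 4 with $\rho=T^q/\mathbb ET^q$, which is allowed because $1\le T\le b^n$. For this choice,

$$\log\|T(X)\|_q=\mathbb E\log T(X')-\mathcal K/q.\tag{23}$$

Since $X$ and $X'$ agree on $S$, we have $T_S(X')=T_S(X)$ and $D_S(X')=D_S(X)$.

If $q>0$, apply (17) conditionally on $X'$ and take expectations. Since $T_S(X)\le T(X)$ and $D_S(X)\le D(X)$,

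$$\mathbb E\log T(X')\le\gamma\,\mathbb E\log T(X)+\beta\,\mathbb ED(X)+\mathcal K/q.$$

By (23), this is (4).

If $q<0$, apply (18) conditionally on $X$ and take expectations. Since $T_S(X')\le T(X')$,

$$\gamma\Big(\mathbb E\log T(X)-\mathbb ED(X)\log\frac1s\Big)\le\mathbb E\log T(X')+\mathcal K/|q|.$$

By (23), this is (5). $\square$
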